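# Invariance and memory for the number of blocks in Poisson-Kingman sampling models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K_m$ be the number of blocks in a sample of size $m$ from a Poisson-Kingman prior with an arbitrary Lévy density. We prove that, given the total mass, the law of the whole sequence $(K_m)$ is equivalent to that of the partial sums of independent Bernoulli variables. For every such prior this yields a total variation approximation of the posterior, a central limit theorem and a law of the iterated logarithm. Under a mild regularity condition, and again given the total mass, $K_m$ satisfies a large deviation principle with the rate function of the Ewens model. The invariance at speed $m$ conjectured by Favaro and Feng fails. We then determine how much of an initial sample is remembered. If the total mass has a density, the tail σ-field of $(K_m)$ is trivial, or generated by the logarithm of the total mass modulo a period, or generated by the total mass. All three cases occur. For an explicit perturbation of the Dirichlet process with parameter $\theta$, the first case holds when $\theta<2$ and the third when $\theta\ge2$.

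**Keywords:** Bayesian nonparametrics; exchangeable random partition; large deviations; multiplicative chaos; Poisson-Kingman model; tail σ-field.

**AMS MSC 2020:** 60G09, 60G30, 60F10, 60F20.

## 1 Introduction

The Poisson-Kingman model of Pitman [22] starts from a Lévy density, by which we mean a function $\rho\ge0$ on $(0,\infty)$ with $\int\rho(x)dx=\infty$ and $\int(1\wedge x)\rho(x)dx<\infty$. Its Laplace exponent is

$$\psi(u)=\int_0^\infty(1-e^{-ux})\rho(x)\,dx .$$

Take a Poisson process with intensity $\rho$, condition the sum $Z$ of its atoms to equal $z$, and divide the atoms by $z$. Sampling from the resulting species frequencies gives an exchangeable random partition, with law $P_z$. Mixing over a law $\gamma$ for the total mass $Z$ gives $P_\gamma$.

The density $\theta x^{-1}e^{-x}$ produces the Ewens model. The stable density, with $\psi(u)=u^\alpha$, produces as $\gamma$ varies all Gibbs-type models of index $\alpha\in(0,1)$, including the Ewens-Pitman model; see Gnedin and Pitman [15]. Taking for $\gamma$ the unconditioned law of $Z$ gives the normalized completely random measures.

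Let $K_m$ be the number of blocks among the first $m$ observations. After an initial sample of size $n$, the next $m$ observations contain $T_m^{(n)}$ blocks, of which $K_m^{(n)}=K_{n+m}-K_n$ are new. For $n=0$ both equal $K_m$.

In the Ewens model $K_m/\log m\to\theta$ (Korwar and Hollander [19]). In the stable case $K_m/m^\alpha\to Z^{-\alpha}$ (Pitman [22]), and this limit describes the boundary of the Markov chain $(K_m)$ [15]. Posterior versions are due to Favaro et al. [11, 12] and Cerquetti [6], and Gnedin et al. [14] treat regularly varying frequencies. For the Ewens-Pitman model, Dolera and Favaro [8] obtained a rate of convergence through a Poisson approximation, and Bercu and Favaro [2] proved a central limit theorem and a law of the iterated logarithm.

Feng and Hoppe [13] found two different large deviation principles. In the Ewens model, $K_m/(\theta\log m)$ has speed $\theta\log m$ and rate function

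$$I(y)=y\log y-y+1,\qquad y\ge0. \tag{1.1}$$

In the Ewens-Pitman model, $K_m/m$ has speed $m$ and a rate function $I^\alpha$ that is finite on $[0,1]$. See [3, 10] for later developments. Favaro and Feng [9] showed that an initial sample affects neither principle. They also showed that it affects the almost sure limit of the rescaled $T_m^{(n)}$ when $\alpha>0$, but not when $\alpha=0$. They conjectured that $I^\alpha$ is the rate function of every Gibbs-type model of index $\alpha$.

Their work raises two questions. Which asymptotic properties of the number of blocks are common to different priors? And for which priors does the initial sample have a permanent effect? We study both for Poisson-Kingman models, where in general $(K_m)$ is not Markov and $\psi$ is not regularly varying.

For the first question, recall that the Ewens partitions are the only nondegenerate exchangeable partitions for which $(K_m)$ has independent increments (Nacu [21]). We show that under every $P_z$ the increments are independent up to an equivalent change of measure (Theorem 3.1). If $\rho$ is positive, continuous and at most $e^{o(1/x)}$ at the origin, the Ewens rate function (1.1) also governs every $P_z$, at speed $\psi(m/z)$ (Theorem 3.4). That theorem also shows that the conjecture of [9] is false as stated.

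For the second question, we show that if $\gamma$ is absolutely continuous, then the tail of $(K_m)$ determines exactly the class of $Z$ modulo a closed multiplicative group (Theorem 4.3). The analogue of the $\alpha$-diversity therefore lives on a point, a circle or a line, and its posterior law gives the exact asymptotic effect of the data. The line occurs unless $\psi(u)=o(\log^2u)$, and an integral test decides the case in which $x\rho(x)$ is nonincreasing (Proposition 4.2). Without monotonicity there can be a phase transition, governed by multiplicative chaos (Theorem 4.5).

We use the standard embedding of the sample in continuous time. It is well known that, before normalization and conditioning, the discovery times in this embedding form a Poisson process; see [16, 22, 25] for this circle of ideas. Our task is to control the conditioning and the return to discrete time over an infinite horizon. Related Poisson approximations for fixed frequencies appear in Derbazi et al. [7], and Zito et al. [26] proposed independent discoveries as a statistical model.

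Section 2 contains the constructions and three lemmas. Section 3 treats fluctuations and large deviations, and Section 4 the effect of the initial sample. Section 5 discusses consequences for inference and what remains open.

## 2 Preliminaries

Two laws are *equivalent* if they have the same null sets. We write $d_{TV}$ for total variation distance and $\mathcal T$ for the tail σ-field of $\mathbb Z^{\mathbb N}$. Besides the marking theorem and the Mecke formula for Poisson processes [20], we use three classical facts.

* **(F1)** Two sequences of independent Bernoulli variables with parameters $a_m,b_m\in(0,1/2]$ have equivalent laws if $\sum(\sqrt{a_m}-\sqrt{b_m})^2<\infty$ (Kakutani [18]).
* **(F2)** The Poisson process with intensity $a\ge0$ is absolutely continuous with respect to the one with intensity $b>0$ if $\int(\sqrt a-\sqrt b)^2<\infty$. Otherwise they are singular [5, 24].
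* **(F3)** The total variation distance between two laws on $\mathbb Z^{\mathbb N}$, restricted to the coordinates $l\ge m$, decreases to their distance on $\mathcal T$. This follows from reverse martingale convergence.

Since $\gamma$ may be a point mass, we need $P_z$ for individual values of $z$. Under $\mathbb P$, let $\mathcal J$ be a Poisson process with intensity $\rho$ and sum $|\mathcal J|$. Put $Y=z-|\mathcal J|$, and set $\rho=0$ on $(-\infty,0]$. A *selection rule* is a measurable function $\pi(\mu,x)\ge0$ whose sum over the atoms $x$ of a configuration $\mu$ is one. For $F\ge0$ define

$$m_z(F)=\mathbb E\big[\rho(Y)\,\pi(\mathcal J+\delta_Y,Y)\,F(\mathcal J+\delta_Y)\big].$$

**Lemma 2.1.** *For every $z>0$, the measure $m_z$ does not depend on $\pi$. Moreover, $\int h(z)m_z(F)\,dz=\mathbb E[h(|\mathcal J|)F(\mathcal J)]$ for all $h\ge0$.*

*Proof.* The second assertion is the Mecke formula, after the substitution $x=z-|\mathcal J|$. For the first, take another rule $\pi'$ and insert $1=\sum_x\pi'(\mathcal J+\delta_Y,x)$. The term from the atom $Y$ is symmetric in $\pi$ and $\pi'$. By the Mecke formula the other terms add up to

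$$\mathbb E\int\rho(x)\rho(Y-x)\,\pi(\mu,Y-x)\,\pi'(\mu,x)\,F(\mu)\,dx,\qquad \mu=\mathcal J+\delta_x+\delta_{Y-x}.$$

The substitution $x\mapsto Y-x$ shows that this is symmetric too. □

Thus $f(z)=m_z(1)$ is a density of $|\mathcal J|$. We call $z$ *admissible* if $0<f(z)<\infty$, and then $P_z$ is defined by drawing the atoms from $m_z/f(z)$. With the size-biased rule $\pi(\mu,x)=x/z$ this is the version used in [22]. A *mixing law* is any probability measure $\gamma$ on the admissible values.

Throughout, $E$ is the event that the first $n$ observations form a prescribed partition. It has positive probability under each $P_z$, and the posterior law of $Z$ is

$$\gamma_E(dz)=P_z(E)\,\gamma(dz)/P_\gamma(E).$$

For $z,t>0$ put

$$\lambda_z(t)=\psi(t/z),\qquad v_z(t)=\min\{\lambda_z'(t),1/2\}.$$

The function $\lambda_z$ is concave and unbounded, and $\lambda_z'$ decreases to zero. Let $\Pi_z$ be the law of the Poisson process on $(0,\infty)$ with mean function $\lambda_z$. Let $Q_z$ be the law of $B=(B_m)_{m\ge1}$, where $B_1=1$ and the increments $B_m-B_{m-1}$, $m\ge2$, are independent Bernoulli variables with parameters $v_z(m)$. Under $Q_z$,

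$$\mathbb EB_m=\lambda_z(m)+O(1),\qquad \operatorname{Var}B_m\sim\lambda_z(m). \tag{2.1}$$

A *path* is a sequence starting at 1 with increments in $\{0,1\}$. For a measurable set $A$ of paths, let $[A]\in\mathcal T$ be the set of integer sequences that eventually coincide with some member of $A$.

**Lemma 2.2.** *i) For $A\in\mathcal T$, the probability $Q_z(B+j\in A)$ is 0 or 1 and does not depend on $j\in\mathbb Z$.*

*ii) If a set $A$ of paths is null for $Q_z$, so is $[A]$. The same holds for the law of $K=(K_m)$ under $P_z$.*

*Proof.* i) Write $Q_z(B+j\in A\mid B_1,\dots,B_k)=h_k(B_k+j)$, where $h_k(i)$ is the probability of $A$ for the walk started from $i$ at time $k$. For every $m>k$,

$$|h_k(i+1)-h_k(i)|\le d_{TV}(B_m-B_k,\;B_m-B_k+1).$$

A sum of independent Bernoulli variables is unimodal, so the right-hand side equals the largest atom of $B_m-B_k$. This tends to zero by the central limit theorem. Hence $h_k$ is constant, and Lévy's zero-one law proves i).

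ii) A path in $[A]$ arises from a path in $A$ by replacing an initial segment with another of the same length $k$ and the same endpoint $j$. There are countably many such replacements, and each preserves $Q_z$-null sets.

For $P_z$, condition on the frequencies. Every set of $j$ species has positive probability of being the set seen by time $k$, jointly with either segment. The conditional law of $(K_m)_{m\ge k}$ depends only on that set. So each replacement again preserves null sets. □

**Lemma 2.3.** *Let $\tau_1<\tau_2<\cdots$ be a unit rate Poisson process. Almost surely, the Bernoulli product laws with parameters $v_z(\tau_m)$ and $v_z(m)$ are equivalent.*

*Proof.* Write $\lambda=\lambda_z$. As $\lambda'$ is a Laplace transform, the Cauchy-Schwarz inequality gives $(\lambda'')^2\le\lambda'\lambda'''$. Hence $((\sqrt{\lambda'})')^2\le\lambda'''/4$, and $\lambda'''$ is decreasing. Almost surely $\tau_m\ge m/2$ eventually, so for all large $m$

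$$\Big(\sqrt{v_z(\tau_m)}-\sqrt{v_z(m)}\Big)^2\le\tfrac14(\tau_m-m)^2\,\lambda'''(m/2).$$

The right-hand side has mean $m\lambda'''(m/2)/4$. This is summable because $\int_1^\infty t\lambda'''(t)dt=\lambda'(1)-\lambda''(1)<\infty$. Now apply (F1). □

Finally we embed the sample in continuous time. Fix an admissible $z$ and a selection rule. Let each atom $x$ of $\mathcal J$, and also the atom $x=Y$ when $Y>0$, produce arrivals according to an independent Poisson process of rate $x/z$. Weight this construction by

$$w=\rho(Y)\,\pi(\mathcal J+\delta_Y,Y)/f(z). \tag{2.2}$$

Under the weighted law, which we still denote by $P_z$, the arrival times $\tau_m$ form a unit rate Poisson process. The species of the successive arrivals form a sample from the model.

Let $\eta$ be the process of first arrivals and $\zeta$ the process of all other arrivals. Let $\eta_0$ consist of the first arrivals of the species in $\mathcal J$. Identifying a point process with its counting function, we have

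$$K_m=\eta(\tau_m),\qquad\eta_0\le\eta\le\eta_0+1. \tag{2.3}$$

Under the unweighted law $\mathbb P$, the atoms of $\mathcal J$ paired with their first arrivals form a Poisson process with intensity $\rho(x)(x/z)e^{-xt/z}\,dx\,dt$. Thus $\eta_0$ has law $\Pi_z$. If $R_0(t)$ is the sum of $x/z$ over the species of $\mathcal J$ not seen by time $t$, then

$$\mathbb ER_0(t)=\lambda_z'(t),\qquad\operatorname{Var}R_0(t)=-\lambda_z''(t). \tag{2.4}$$

## 3 Asymptotics for the number of blocks given the total mass

From now on $n\ge0$ is fixed, and $N=(N_m)_{m\ge1}$ denotes either $(K_m^{(n)})_{m\ge1}$ or $(T_m^{(n)})_{m\ge1}$.

**Theorem 3.1.** *Let $\rho$ be any Lévy density.*

*i) For every admissible $z$, the law of $K$ under $P_z$ is equivalent to $Q_z$.*

*ii) For every mixing law $\gamma$ and every $A\in\mathcal T$,*

$$\mathbb 1\{N\in A\}=Q_Z(A)\qquad P_\gamma\text{-a.s.} \tag{3.1}$$

*iii) Let $Z'$ have law $\gamma_E$ and, given $Z'$, let $B$ have law $Q_{Z'}$. Then, under $P_\gamma(\cdot\mid E)$,*

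$$\lim_{m\to\infty}d_{TV}\Big(\big(Z,(N_l)_{l\ge m}\big),\ \big(Z',(B_l)_{l\ge m}\big)\Big)=0.$$

*Proof.* We first show that the law of $\eta$ under $P_z$ is absolutely continuous with respect to $\Pi_z$. Let $\Pi_z(H)=0$. By the Mecke formula,

$$\int_0^\infty\mathbb P(\eta_0+\delta_t\in H)\,\lambda_z'(t)\,dt=\mathbb E\sum_{t\in\eta_0}\mathbb 1_H(\eta_0)=0.$$

So, almost surely, $\eta_0+\delta_t\notin H$ for Lebesgue almost every $t$. This remains true after weighting by $w$. Given $\mathcal J$ and $\eta_0$, the first arrival of the species $Y$ has a density. Hence $P_z(\eta\in H)=0$.

Next, condition on the atoms and their first arrivals. Then $\zeta$ is a Poisson process with intensity $1-R(t)$, where $R(t)$ is the total frequency of the species not yet seen. For large $t$ we have $R(t)=R_0(t)$. By (2.4),

$$\mathbb E\int_1^\infty\big(R_0(t)-\lambda_z'(t)\big)^2dt=\lambda_z'(1)<\infty.$$

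Since $v_z\le1/2$, it follows that $P_z$-almost surely

$$\int_0^\infty\big(\sqrt{1-R}-\sqrt{1-v_z}\big)^2dt\le2\int_0^\infty(R-v_z)^2dt<\infty.$$

Also $\Pi_z$ is equivalent to the Poisson law with intensity $v_z$. By (F2), the pair $(\eta,\zeta)$ is therefore absolutely continuous with respect to a pair of *independent* Poisson processes with intensities $v_z$ and $1-v_z$.

Such a pair is obtained from a unit rate Poisson process $(\tau_m)$ by assigning each $\tau_m$ independently to the first component with probability $v_z(\tau_m)$. By Lemma 2.3, the sequence of assignments has a law equivalent to the Bernoulli product law with parameters $v_z(m)$. Under $P_z$ the assignments are the increments of $K$, and $K_1=1$. Hence the law of $K$ is absolutely continuous with respect to $Q_z$.

Conversely, let $A$ be a set of paths with $P_z(K\in A)=0$. By Lemma 2.2, $P_z(K\in[A])=0$ and $Q_z([A])\in\{0,1\}$. The value 1 would contradict the absolute continuity just proved. So $Q_z(A)=0$, which proves i).

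Now let $A\in\mathcal T$. By exchangeability $T^{(n)}$ has the same law as $K$. By i) and Lemma 2.2, $P_z$-almost surely

$$\mathbb 1\{T^{(n)}-j\in A\}=Q_z(A)\quad\text{for all }j\in\mathbb Z.$$

Every species in the initial sample reappears, so $K_m^{(n)}=T_m^{(n)}-K_n$ for all large $m$. This proves ii).

In particular, the law of $N$ under $P_z(\cdot\mid E)$ agrees with $Q_z$ on $\mathcal T$. Applying (F3) and integrating with respect to $\gamma_E$ gives iii), by dominated convergence. □

**Corollary 3.2.** *For every Lévy density and every mixing law, the following hold under $P_\gamma(\cdot\mid E)$, with $\Lambda_m=\psi(m/Z)$.*

*i) $(N_m-\Lambda_m)/\sqrt{\Lambda_m}$ converges in law, jointly with $Z$, to a standard Gaussian variable independent of $Z$.*

*ii) Almost surely, $(N_m-\Lambda_m)/\sqrt{2\Lambda_m\log\log\Lambda_m}$ has upper limit $1$ and lower limit $-1$. In particular $N_m/\Lambda_m\to1$.*

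*iii) The total variation distance between the law of $N_m$ and $\int\mathrm{Poisson}(\psi(m/z))\,\gamma_E(dz)$ tends to zero.*

*Proof.* By Theorem 3.1 it suffices to consider $B$ under $Q_z$. Parts i) and ii) follow from (2.1), Lindeberg's theorem and Kolmogorov's law of the iterated logarithm.

By Barbour and Hall [1], a sum of independent Bernoulli variables with parameters $a_l$ is within distance $\sum a_l^2/\sum a_l$ of the Poisson law with the same mean. Here this ratio tends to zero. The bounded error in the mean in (2.1) is negligible because $\lambda_z(m)\to\infty$. This gives iii). □

Equivalent laws need not have the same large deviations, so these require a quantitative bound. We assume that

$$\rho\text{ is positive and continuous on }(0,\infty),\qquad\limsup_{x\to0}x\log\rho(x)\le0. \tag{3.2}$$

The gamma, stable and generalized gamma densities satisfy (3.2).

**Lemma 3.3.** *Under (3.2) every $z>0$ is admissible. If $\pi$ selects the largest atom, with ties broken uniformly, the weight (2.2) has finite moments of all orders under $\mathbb P$.*

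*Proof.* For this rule the numerator in (2.2) is at most $W=\rho(Y)\mathbb 1\{Y\ge\max\mathcal J\}$. If $\max\mathcal J\le Y\le\varepsilon\le z/2$, then the atoms of $\mathcal J$ of size at most $\varepsilon$ have sum at least $z/2$. The exponential Markov inequality gives, for small $\varepsilon$,

$$\mathbb P(\max\mathcal J\le Y\le\varepsilon)\le\exp\Big\{-\frac z{2\varepsilon}+\frac2\varepsilon\int_0^\varepsilon x\rho(x)dx\Big\}\le e^{-z/(4\varepsilon)}.$$

On $\{\varepsilon/2<Y\le\varepsilon\}$ we have $W\le e^{o(1/\varepsilon)}$, and $\rho$ is bounded on compact subsets of $(0,z]$. Summing over dyadic $\varepsilon$ shows that $W$ has all moments. In particular $f(z)<\infty$. The size-biased rule gives $f(z)>0$, since $\mathbb P(|\mathcal J|\le z/2)>0$. □

**Theorem 3.4.** *Assume (3.2) and let $z>0$. Under $P_z(\cdot\mid E)$, the sequence $N_m/\psi(m/z)$ satisfies a large deviation principle on $[0,\infty)$ with speed $\psi(m/z)$ and rate function (1.1). Moreover, for every $a>0$,*

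$$\lim_{m\to\infty}\frac1m\log P_z(N_m\ge am\mid E)=-\infty. \tag{3.3}$$

*Proof.* Since $|N_m-K_m|\le n$, we may replace $N_m$ by $K_m$. Write $\lambda=\lambda_z$, fix a small $\varepsilon>0$, and put $t_\pm=(1\pm\varepsilon)m$. By concavity,

$$(1-\varepsilon)\lambda(m)\le\lambda(t_-)\le\lambda(t_+)\le(1+\varepsilon)\lambda(m).$$

The event $\tau_m\notin[t_-,t_+]$ has probability at most $2e^{-c_\varepsilon m}$. This is negligible at our speed because $\lambda(m)=o(m)$.

*Upper bound.* Conditioning on $E$ multiplies probabilities by at most a constant. By (2.3), Lemma 3.3 and Hölder's inequality, for $y>1$ and $q>1$,

$$P_z\big(K_m\ge y\lambda(m)\big)\le2e^{-c_\varepsilon m}+\|w\|_q\,\mathbb P\big(\eta_0(t_+)\ge y\lambda(m)-1\big)^{1-1/q}.$$

Here $\eta_0(t_+)$ is Poisson with mean $\lambda(t_+)$. Apply Chernoff's bound and let $m\to\infty$, then $\varepsilon\to0$ and $q\to\infty$. The resulting exponent is $-I(y)$. The event $K_m\le y\lambda(m)$, for $0\le y<1$, is treated in the same way using $t_-$. As $I$ is monotone on each side of 1, the upper bound for closed sets follows.

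Similarly, for $L>1$,

$$P_z(K_m\ge am)\le P_z(\tau_m>Lm)+\|w\|_2\,\mathbb P\big(\eta_0(Lm)\ge am-1\big)^{1/2}.$$

The first term is at most $e^{-m(L-1-\log L)}$. The second decays faster than any exponential in $m$, since $\lambda(Lm)=o(m)$. Letting $L\to\infty$ proves (3.3).

*Lower bound.* Now use the size-biased rule. Let $F$ be the event that $|\mathcal J|\le z/2$ and that the species of $\mathcal J$ have exactly $n$ arrivals in $(0,1]$, forming the partition prescribed by $E$. On $F$ the weight $w$ is bounded below by a positive constant. Also, the species $Y$ has no arrival in $(0,1]$ with conditional probability at least $e^{-1}$. Hence

$$P_z(E\cap H)\ge c\,\mathbb P(F\cap H)$$

for every event $H$ determined by $\eta_0$.

Fix $y>\varepsilon$, and let $H$ be the event that $|\eta_0(t_\pm)/\lambda(t_\pm)-y|\le\varepsilon$ for both signs. Let $\mathbb P'$ have density $y^{\eta_0(t_+)}e^{-(y-1)\lambda(t_+)}$ with respect to $\mathbb P$. This multiplies by $y$ the intensity of the species of $\mathcal J$ first seen by time $t_+$. Thus $\mathbb P'(H)\to1$.

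We claim that $\mathbb P'(F)$ is bounded away from zero. The law under $\mathbb P'$ of the species of $\mathcal J$ first seen by time 1 does not depend on $m$. With positive probability they have total mass at most $z/4$ and produce the required arrivals. The other species are independent of these. Their total mass is stochastically smaller than that of a Poisson process with intensity $(y\vee1)\rho$, which is at most $z/4$ with positive probability. This proves the claim.

Consequently, for large $m$,

$$P_z(E\cap H)\ge c'\exp\{-\lambda(t_+)(I(y)+\varepsilon|\log y|)\}.$$

On $H\cap\{t_-\le\tau_m\le t_+\}$ we have

$$(y-\varepsilon)(1-\varepsilon)\lambda(m)\le K_m\le(y+\varepsilon)(1+\varepsilon)\lambda(m)+1.$$

Letting $\varepsilon\to0$ gives the lower bound at each $y>0$. Continuity of $I$ extends it to $y=0$. □

For the stable density, $P_z$ is a Gibbs-type model of index $\alpha$. Since $I^\alpha$ is finite on $[0,1]$, equation (3.3) disproves the conjecture of [9], both before and after conditioning on an initial sample.

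## 4 Asymptotics for the effect of the initial sample

By (3.1), the tail σ-field of $N$ is contained in $\sigma(Z)$ up to null sets. To identify it we pass from $Q_z$ to $\Pi_z$, because $\Pi_z$ is simply $\Pi_1$ dilated by $z$.

**Lemma 4.1.** *i) For every event $H$ of point configurations there is $A\in\mathcal T$ such that $Q_z(A)=\Pi_z(H)$ whenever $\Pi_z(H)\in\{0,1\}$.*

*ii) If $\int_1^\infty\psi'(u)^2du<\infty$, then for every $A\in\mathcal T$ there is an event $H$ such that $\Pi_z(H)=Q_z(A)$ for all $z$.*

*Proof.* i) Given a path $B$, with $B_0=0$, take an independent unit rate Poisson process and keep $\tau_m$ when $B_m-B_{m-1}=1$. This operation does not involve $z$. By Lemma 2.3 and (F2), it maps $Q_z$ to a law absolutely continuous with respect to $\Pi_z$. Let $A_0$ be the set of paths whose image lies in $H$ with probability one. By Lemma 2.2, $A=[A_0]$ has the required property.

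ii) Given a point configuration, add an independent unit rate Poisson process. Record, in increasing order, which points came from the original configuration. Set the first indicator to 1 and take partial sums.

Under $\Pi_z$ the two processes are jointly equivalent to independent Poisson processes with intensities $v_z$ and $1-v_z$, by (F2) and $\int v_z^2<\infty$. By Lemma 2.3 the resulting path is absolutely continuous with respect to $Q_z$. Take for $H$ the set of configurations whose image lies in $A$ with probability one, and recall that $Q_z(A)\in\{0,1\}$. □

Put $\varphi(u)=u\psi'(u)$, so that $\Pi_z$ has intensity $\varphi(t/z)/t$. The substitution $x\mapsto x/u$ shows that $\varphi$ is nondecreasing whenever $x\rho(x)$ is nonincreasing. Consider also the condition

$$\limsup_{u\to\infty}\Big(\sqrt{\psi(2u)}-\sqrt{\psi(u)}\Big)>0. \tag{4.1}$$

If (4.1) fails, then $\psi(u)=o(\log^2u)$. In that case Lemma 4.1 ii) applies, because $\psi'(u)\le\psi(u)/u$.

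**Proposition 4.2.** *Let $\gamma$ be any mixing law. The following hold up to $P_\gamma$-null sets.*

*i) Under (4.1), the tail σ-field of $N$ is $\sigma(Z)$.*

*ii) Suppose that $\varphi$ is nondecreasing. The tail σ-field of $N$ is trivial if*

$$\int_0^\infty\Big(\sqrt{\varphi(2u)}-\sqrt{\varphi(u)}\Big)^2\frac{du}u<\infty, \tag{4.2}$$

*and it is $\sigma(Z)$ otherwise.*

*Proof.* Suppose that for all rationals $0<z<z'$ there is an event $H$ with

$$\Pi_c(H)=1\ \text{ for }c\le z,\qquad\Pi_c(H)=0\ \text{ for }c\ge z'. \tag{4.3}$$

Lemma 4.1 i) gives corresponding events $A_{z,z'}\in\mathcal T$. By (3.1), almost surely

$$Z=\sup\{z:N\notin A_{z,z'}\text{ for some }z'>z\},$$

so the tail σ-field is $\sigma(Z)$.

i) By telescoping, (4.1) also holds with $z'/z$ in place of 2. So there are $\delta>0$ and $t_j\uparrow\infty$ with

$$\lambda_z(t_j)-\lambda_{z'}(t_j)\ge\delta\sqrt{\lambda_z(t_j)},\qquad\lambda_z(t_{j+1})\ge4\lambda_z(t_j).$$

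Put $V_j=(\eta(t_j)-\lambda_z(t_j))/\sqrt{\lambda_z(t_j)}$. Its mean is zero under $\Pi_z$ and at most $-\delta$ under $\Pi_{z'}$. Under both laws $|\operatorname{Cov}(V_i,V_j)|\le2^{-|i-j|}$. By Chebyshev's inequality and the Borel-Cantelli lemma, the event

$$H=\Big\{\liminf_k\ k^{-2}\sum_{j\le k^2}V_j>-\delta/2\Big\}$$

has $\Pi_z(H)=1$ and $\Pi_{z'}(H)=0$. Dilating a configuration by a factor greater than one can only decrease each $V_j$. This gives (4.3).

ii) Let $d(a)$ be the $L^2(\mathbb R)$ distance between $s\mapsto\sqrt{\varphi(e^s)}$ and its translate by $a>0$. The function $d$ is subadditive, and it is nondecreasing because $\varphi$ is monotone. So it is finite everywhere if (4.2) holds, and infinite everywhere otherwise. The integral in (F2) for $\Pi_z$ and $\Pi_{z'}$ equals $d(\log(z'/z))^2$.

If (4.2) holds, all the $\Pi_z$ are equivalent, and the proof of i) shows that (4.1) fails. By Lemma 4.1 ii), $Q_z(A)$ does not depend on $z$ for $A\in\mathcal T$. The tail σ-field is then trivial by (3.1).

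If (4.2) fails, put $g=1-\lambda'_{z'}/\lambda'_z$, which lies in $[0,1]$ by monotonicity. Then

$$S(t)=\int_0^tg^2\,d\lambda_z\ge\int_0^t\Big(\sqrt{\lambda_z'}-\sqrt{\lambda'_{z'}}\Big)^2\longrightarrow\infty.$$

Choose $t_j$ with $S(t_j)=j^2$, and set $V_j=j^{-2}\int_0^{t_j}g\,d(\eta-\lambda_z)$. Its mean is $0$ under $\Pi_z$ and $-1$ under $\Pi_{z'}$, and its variance is at most $j^{-2}$ under both. So $H=\{\liminf V_j>-1/2\}$ separates the two laws. This event is preserved by adding points, and the intensity of $\Pi_c$ is nonincreasing in $c$. Again (4.3) follows. □

For example, take $\rho(x)=x^{-1}e^{-x}\log^{\beta-1}(e+1/x)$ with $\beta\ge1$, so that $K_m\sim\beta^{-1}\log^\beta m$. For $\beta\ge2$, part i) applies. For $\beta<2$ we have $\varphi(u)\sim\log^{\beta-1}u$ and $\varphi(2u)-\varphi(u)=O(\log^{\beta-2}u)$, so (4.2) holds. The exponent 2 is therefore sharp.

We now drop all assumptions on $\rho$. The closed subgroups of the multiplicative group $(0,\infty)$ are the whole group, the groups $b^{\mathbb Z}$ with $b>1$, and $\{1\}$.

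**Theorem 4.3.** *For every Lévy density there is a closed subgroup $G$ of $(0,\infty)$ with the following properties, for every absolutely continuous mixing law $\gamma$ and every $n\ge0$.*

*i) Up to $P_\gamma$-null sets, the tail σ-field of $N$ is generated by the coset $ZG$.*

*ii) For any two partitions $E,E'$ of the initial sample,*

$$\lim_{m\to\infty}d_{TV}\big((N_l)_{l\ge m}\mid E,\ \ (N_l)_{l\ge m}\mid E'\big)=d_{TV}\big(ZG\mid E,\ \ ZG\mid E'\big).$$

*Proof.* Call a Borel set $D\subset(0,\infty)$ *decidable* if some event $H$ satisfies $\Pi_z(H)=\mathbb 1_D(z)$ for almost every $z$. The decidable sets form a σ-field $\mathcal D$, which contains the Borel null sets and is invariant under dilations.

Up to null sets, $\mathcal D$ consists exactly of the sets $\{z:Q_z(A)=1\}$ with $A\in\mathcal T$. Indeed, Lemma 4.1 i) shows that every decidable set has this form. The converse follows from Lemma 4.1 ii) if (4.1) fails. If (4.1) holds, every Borel set is decidable by (4.3).

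What remains is the classical description of translation invariant σ-fields, whose short proof we include. Pass to the coordinate $a=\log z$. Let $g$ be bounded and $\mathcal D$-measurable, and let $\kappa$ be continuous with compact support. The convolution $g*\kappa$ is continuous. It is also $\mathcal D$-measurable, being a limit in $L^1_{\rm loc}$ of linear combinations of translates of $g$. Moreover, $g$ is an almost everywhere limit of such convolutions. So $\mathcal D$ is generated, up to null sets, by the family $\mathcal C$ of continuous $\mathcal D$-measurable functions.

Let $\log G$ be the closed group of common periods of $\mathcal C$. Since $\mathcal C$ is translation invariant, it separates the points of $\mathbb R/\log G$. By the Lindelöf property a countable subfamily does so too, and this subfamily generates the Borel σ-field of the quotient. Thus $\mathcal D$ is, up to null sets, the σ-field of $G$-invariant Borel sets.

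As $\gamma$ is absolutely continuous, i) follows from (3.1). Part ii) follows from i) and (F3). □

The gamma density has $G=(0,\infty)$ and the stable density has $G=\{1\}$. For the intermediate case take $\rho(x)=x^{-1}e^{-x}(2+\cos\log x)$. Then

$$\varphi(u)=2+\operatorname{Re}\{\Gamma(1+\mathrm i)u^{-\mathrm i}\}+O(1/u).$$

By (F2), $\Pi_z$ and $\Pi_{e^{2\pi}z}$ are equivalent. On the other hand, under $\Pi_z$ the statistic $L^{-1}\int_1^{e^L}t^{\mathrm i}\,\eta(dt)$ has mean tending to $\Gamma(1+\mathrm i)z^{\mathrm i}/2$ and variance $O(1/L)$. Along $L=j^2$ it recovers $z^{\mathrm i}$ almost surely. Hence $G=e^{2\pi\mathbb Z}$.

These examples suggest that $Z$ can be recovered whenever the laws $Q_z$ are pairwise singular. This is false. Put

$$\chi(s)=\frac{s\log s-s}\pi,\qquad\omega(s)=\chi'(s)=\frac{\log s}\pi,$$

and let $k(s)=\cos\chi(s)/\log s$ for $s\ge9$ and $k(s)=0$ otherwise. For $\theta>0$ define

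$$\rho_\theta(x)=\theta x^{-1}e^{-x}\big(1+k(\log(1/x))\big). \tag{4.4}$$

As for the Dirichlet process, $\rho_\theta(x)\sim\theta/x$ at the origin and $K_m/\log m\to\theta$. For $a\in\mathbb R$ and $s\ge9$ set

$$h_a(s)=\frac1{\log s}\operatorname{Re}\big\{e^{\mathrm i\chi(s)-\mathrm ia\omega(s)}\,\Gamma(1-\mathrm i\omega(s))\big\}.$$

The identity $|\Gamma(1-\mathrm i\omega)|^2=\pi\omega/\sinh(\pi\omega)$ gives

$$h_a(s)^2\le\frac{|\Gamma(1-\mathrm i\omega(s))|^2}{\log^2s}=\frac2{(s-1/s)\log s}<\frac19. \tag{4.5}$$

Let $\tilde\Pi_a$ be the Poisson law on $[9,\infty)$ with intensity $\theta(1+h_a)$. For integers $j\ge0$, define $L_j$ by $\omega(L_j)=e^j$.

**Lemma 4.4.** *For the density (4.4), the image of $\Pi_{e^a}$ under $s=\log t$, restricted to $[9,\infty)$, is equivalent to $\tilde\Pi_a$. Moreover,*

$$C_j(a,b):=\int_9^{L_j}h_ah_b\,ds=\min\Big\{j,\log\frac1{|a-b|}\Big\}+O(1), \tag{4.6}$$

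*uniformly in $j$ and in $a,b$ ranging over a bounded set.*

*Proof.* The image has intensity $\varphi(e^{s-a})$. With $\mathbf e$ a standard exponential variable,

$$\varphi(e^{s-a})=\theta\big(1+\mathbb Ek(s-a-\log\mathbf e)\big)+O(e^{a-s}).$$

For $s\ge18$ and all real $r$,

$$k(s+r)=\frac{\cos(\chi(s)+r\omega(s))}{\log s}+O\Big(\frac{1+r^2}s\Big).$$

This follows from Taylor's formula when $|r|\le s/2$, and from boundedness otherwise. Since $\mathbb E\,\mathbf e^{-\mathrm i\omega}=\Gamma(1-\mathrm i\omega)$, we obtain $\varphi(e^{s-a})=\theta(1+h_a(s))+O(1/s)$ for each $a$. The error is square integrable, so (F2) gives the equivalence.

Next, by the equality in (4.5),

$$h_ah_b=\frac{\cos((a-b)\omega)}{(s-1/s)\log s}+\tfrac12\operatorname{Re}\{e^{2\mathrm i\chi}F\},\qquad F=\frac{\Gamma(1-\mathrm i\omega)^2e^{-\mathrm i(a+b)\omega}}{\log^2s}.$$

The function $e^{2\mathrm i\chi}$ has a bounded primitive, because $\chi'$ is increasing and bounded away from zero. The bound $(\Gamma'/\Gamma)(1-\mathrm i\omega)=O(\omega)$ gives $F'=O(s^{-2})$. So, after an integration by parts, the second term contributes $O(1)$.

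Since $ds/(s\log s)=d\omega/\omega$, the first term contributes

$$\int_{\omega(9)}^{e^j}\cos((a-b)\omega)\,\frac{d\omega}\omega+O(1).$$

Splitting this integral at $\omega=1/|a-b|$ gives (4.6). □

By (4.6), the log-likelihood of $a=\log Z$ is a logarithmically correlated field. The next theorem is a Poisson counterpart of the transition in Kahane's multiplicative chaos [17]. The link between chaos and random shifts is developed by Shamov [23], and the truncated second moment argument follows Berestycki [4].

**Theorem 4.5.** *Consider the density (4.4). For every $\theta>0$, the laws of $K$ under distinct $P_z$ are mutually singular. For every absolutely continuous mixing law, the tail σ-field of $N$ is, up to null sets, trivial if $\theta<2$ and equal to $\sigma(Z)$ if $\theta\ge2$.*

*Proof.* By (4.6), $\int(h_a-h_b)^2=\infty$ for $a\ne b$. The singularity follows from (F2), Lemmas 4.4 and 4.1 i), and Theorem 3.1.

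The part of $\Pi_z$ before time $e^9$ is independent of the rest, and its laws for different $z$ are equivalent. By Lemma 4.4 it therefore suffices to find the decidable sets of the family $(\tilde\Pi_a)$.

Let $\Pi_*$ be the Poisson law on $[9,\infty)$ with constant intensity $\theta$. Write $\mathbb E_*$ and $\mathbb E_a$ for expectation under $\Pi_*$ and $\tilde\Pi_a$. The likelihood ratio of $\tilde\Pi_a$ to $\Pi_*$ on $[9,L_j]$ is

$$\ell_j(a)=\exp\Big\{-\theta\int_9^{L_j}h_a\Big\}\prod_{s\le L_j}(1+h_a(s)),$$

where the product runs over the points of the process. The exponential formula for Poisson processes gives

$$\mathbb E_*[\ell_j(a)\ell_j(b)]=\mathbb E_a\ell_j(b)=e^{\theta C_j(a,b)}. \tag{4.7}$$

By (4.5), $\int|h_a|^3<\infty$. Expanding the logarithm and using (4.6), we get

$$\mathbb E_a\log\ell_j(a)=\theta j/2+O(1),\qquad\operatorname{Var}_a\log\ell_j(a)=\theta j+O(1). \tag{4.8}$$

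The increments of $\log\ell_j(a)$ are independent with bounded variances, so $j^{-1}\log\ell_j(a)\to\theta/2$ almost surely under $\tilde\Pi_a$. Also $\log\ell_j(a)$ is asymptotically normal, being a constant plus a Poisson integral with bounded integrand and diverging variance.

For a bounded Borel set $D$ of positive Lebesgue measure $|D|$, put

$$\mu_D=\int_D\tilde\Pi_a\,da,\qquad M_j(D)=\int_D\ell_j(a)\,da.$$

Then $M_j(D)$ is the density martingale of $\mu_D$ with respect to $\Pi_*$. It converges in $[0,\infty]$ almost everywhere for both measures, and its limit under $\Pi_*$ is the density of the absolutely continuous part of $\mu_D$.

Deleting the points in a bounded interval changes $\ell_j(a)$ by a factor bounded above and below, uniformly in $a$ and $j$. Hence the events $\{\liminf M_j(D)>0\}$ and $\{\limsup M_j(D)=\infty\}$ obey Kolmogorov's zero-one law under $\Pi_*$ and under each $\tilde\Pi_a$.

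*The case $\theta<2$.* Let $D$ have diameter at most one, and fix $\kappa\in(\theta/2,1)$. Define

$$H_j(a)=\{\ell_i(a)\le Ce^{\kappa i}\text{ for all }i\le j\},\qquad\tilde M_j=\int_D\ell_j(a)\mathbb 1_{H_j(a)}\,da.$$

By the almost sure limit above and monotone convergence, we can choose $C$ so large that

$$\mathbb E_*\tilde M_j=\int_D\tilde\Pi_a(H_j(a))\,da\ge|D|/2\quad\text{for all }j.$$

For distinct $a,b\in D$ let $i=\min\{j,\lfloor\log(1/|a-b|)\rfloor\}$. Bound $\ell_i(a)$ by $Ce^{\kappa i}$, and use $\mathbb E_*\ell_i(b)=1$ and independence before and after $L_i$. With (4.6) and (4.7), this gives

$$\mathbb E_*\big[\ell_j(a)\ell_j(b)\mathbb 1_{H_j(a)}\big]\le Ce^{\kappa i}\,e^{\theta(C_j(a,b)-C_i(a,b))}\le C'|a-b|^{-\kappa}.$$

As $\kappa<1$, the second moments of $\tilde M_j$ are bounded. By the Paley-Zygmund inequality, there is $c>0$ with $\Pi_*(M_j(D)\ge c)\ge c$ for all $j$. So $\lim M_j(D)>0$ with positive $\Pi_*$-probability, and hence almost surely. Thus $\Pi_*\ll\mu_D$.

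Suppose that an event $H$ decides a set which is neither null nor of full measure. Choosing $D$ inside that set gives $\Pi_*(H)=1$. Choosing $D$ inside its complement gives $\Pi_*(H)=0$. This is a contradiction, so $G=(0,\infty)$.

*The case $\theta\ge2$.* Let $D$ be a compact interval. We show that the event $\{M_j(D)\to\infty\}$ decides $D$.

If $a\notin D$, then $\mathbb E_aM_j(D)$ is bounded, by (4.6) and (4.7). By Fatou's lemma the event has $\tilde\Pi_a$-probability zero.

Let $a$ be an interior point of $D$. For $|b-a|\le e^{-j}$, (4.6) gives $\int_9^{L_j}(h_a-h_b)^2=O(1)$. Hence $\log(\ell_j(b)/\ell_j(a))$ has bounded mean and variance under $\tilde\Pi_a$, uniformly in such $b$ and $j$. For large $j$, Jensen's inequality on $[a,a+e^{-j}]$ gives

$$\log M_j(D)\ge-j+\log\ell_j(a)+e^j\int_a^{a+e^{-j}}\log\frac{\ell_j(b)}{\ell_j(a)}\,db.$$

The last term is bounded in probability. By (4.8), asymptotic normality and $\theta\ge2$,

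$$\liminf_j\tilde\Pi_a(M_j(D)>x)\ge1/2\quad\text{for every }x.$$

So $\limsup M_j(D)=\infty$ with $\tilde\Pi_a$-probability at least $1/2$, and hence almost surely. Since $M_j(D)$ converges $\mu_D$-almost everywhere, $\tilde\Pi_a(M_j(D)\to\infty)=1$ for almost every $a\in D$. Every compact interval is therefore decidable, and $G=\{1\}$. □

## 5 Discussion

For Bayesian inference, Theorem 3.1 reduces long range prediction under a Poisson-Kingman prior to a one-dimensional posterior. One draws $z$ from $\gamma_E$ and then simulates independent Bernoulli variables. For a single large $m$, Corollary 3.2 replaces the simulation by a Poisson variable with mean $\psi(m/z)$. Since the error vanishes in total variation, credible sets computed in this way have asymptotically the intended posterior probability. The theorem also gives an asymptotic justification, within exchangeable models, for assuming conditionally independent discoveries as in [26].

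Theorem 4.3 explains the contrast observed in [9]. The Dirichlet process has $G=(0,\infty)$, so every asymptotic feature of the number of blocks is unaffected by the initial sample. The Ewens-Pitman model with $\alpha>0$ has $G=\{1\}$, and the posterior law of $Z^{-\alpha}$ found in [9, 11] accounts for the entire effect of the data. In general the limit in Theorem 4.3 ii) is positive for some pair of initial samples whenever $ZG$ is not constant. Indeed, $ZG$ is a function of the infinite partition, so it cannot be independent of all its finite restrictions.

A single count can forget what the sequence remembers. If (4.1) fails, Corollary 3.2 shows that the posterior law of $N_m$ merges with $\mathrm{Poisson}(\psi(m))$, whatever the data. This applies to (4.4) for every $\theta$, although for $\theta\ge2$ and absolutely continuous $\gamma$ the sequence $N$ determines $Z$.

Some questions remain open. We have no explicit formula for $G$ when (4.1) fails and $\varphi$ is not monotone, and Theorem 4.5 shows that pairwise comparison of the laws $Q_z$ cannot supply one. Our proofs use that the Lévy measure has a density. They also keep $n$ fixed and give no rate of convergence in Theorem 3.1 iii).
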